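# Single-sensor identification of asymptotically piecewise linear sources in elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potential Fredholm Neural Networks learn the source term of $\Delta u=\psi(x,u)$ from point values of one solution, and such data cannot determine it. We study the complementary experiment: the Dirichlet data range over all continuous functions, and the solution is read at one fixed interior point. The domain is diffeomorphic to a ball in $\mathbb R^d$, $d\ge2$. The sources are continuous, globally Lipschitz in $u$ with slopes uniformly above $-\lambda_1(\Omega)$, and within a bounded distance of $q^+(x)u_+-q^-(x)u_-$ for some unknown smooth $q^\pm$. We prove that, within this class, the readings determine $\psi$ up to an unavoidable shift of the solution **if and only if $\psi$ is not affine in $u$**. No analyticity is assumed, and the nonlinearity may be confined to an arbitrarily small ball away from both the sensor and the boundary. The proof uses large boundary data to switch the nonlinearity off outside a prescribed set, which reveals the Poisson kernel and Green's function there. Its last step invokes uniqueness in the anisotropic Calderón problem with local data, which for $d\ge3$ is taken from a 2026 preprint. We deduce that, on compact classes of such sources, a small training loss augmented with one sensor certifies that a non-affine source has been learned.

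## 1. Introduction

Learning an unknown term of a PDE from observations of its solutions is a basic task of scientific machine learning [1]. Georgiou, Siettos and Yannacopoulos [2, 3] approach it with Fredholm Neural Networks, whose layers are the steps of a fixed-point scheme. In [3], a shallow $\tanh$ model $\psi_\theta(x,u)$ for the source in

$$\Delta u=\psi(x,u)\ \text{ in }\Omega,\qquad u=f\ \text{ on }\partial\Omega, \tag{1.1}$$

is passed through a Potential Fredholm Neural Network (PFNN) and fitted to interior values of one solution. As those authors point out, the source is not unique, so they aim only to reproduce the solution. Indeed, $\psi$ can be changed freely off the graph of the observed solution. A model meant to predict the response to new boundary conditions therefore needs other experiments. We ask how many sensors these require.

When the whole boundary flux is measured for each $f$, much is known, by first linearization [4] and by higher order linearization [5, 6]. The natural gauge was found by Sun [7]; see [8, 9] for sources and general nonlinearities. The work closest to ours is that of Salo and Tzou [10], who recover $q$ in $\Delta u+q(x)u^m=0$ from the flux at one boundary point. There the linearized equation is the Laplace equation, so its solutions are known and can serve as test functions. Point measurements are also used in [11], for a nonlinearity depending on $u$ alone, and in [12], for a biharmonic equation. For a general $\psi(x,u)$ the linearized equation is itself unknown, and one sensor does not determine a linear equation.

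Here we show that the affine equations are the only exception in a large class. The class, given in Definition 2.2, consists of continuous sources that obey two-sided slope bounds and are piecewise linear in $u$, with smooth slopes, up to a bounded remainder. On a domain diffeomorphic to a ball, Theorem 3.11 states that the scalar map $f\mapsto u_f(x_0)$ determines a source in this class up to gauge exactly when the source is not affine. For example, consider

$$\Delta u=q(x)u+k(x)\tanh u+s(x)$$

with smooth $q,k\ge0$. One sensor does not determine $q$ when $k\equiv0$. It determines $q$ and $k$ in all of $\Omega$ as soon as $k$ is positive at a single point.

The proof does not use higher order linearization. We show that the solutions of (1.1) are dense in measure. Hence the sensor map of one equation contains, as limits of its translates, the sensor maps of a large family of other equations. Some of these are linear outside any prescribed set. A comparison inequality, obtained from a Bellman equation, then forces two equations with the same readings to have the same Poisson kernel and Green's function on an open set, up to a change of variables. This reduces the problem to the linear Calderón problem with local data [13, 14].

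Several ideas are borrowed. The fixed-point argument for density follows the approach to approximate controllability of Fabre, Puel and Zuazua [16]. Recognizing a point by the values that solutions take there is the Poisson embedding of Lassas, Liimatainen and Salo [17]; see also [18]. Saturating a nonlinear medium outside a small window is the principle of magnetic particle imaging [19].

Section 2 collects the preliminaries. Section 3 develops the method and proves the identification theorem. Section 4 gives consequences for training, and Section 5 discusses the limitations.

## 2. Mathematical Preliminaries

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with smooth boundary whose closure is diffeomorphic to a closed ball. The sensor is at $x_0\in\Omega$, and boundary data belong to $C(\partial\Omega)$. We write $z_\pm=\max(\pm z,0)$. We fix constants

$$-\lambda_1<\ell\le0\le L,$$

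where $\lambda_1$ is the first Dirichlet eigenvalue of $-\Delta$.

### 2.1 Potential Theory

Let $\mathcal Q=\{q\in L^\infty(\Omega):\ell\le q\le L\}$. With the weak-\* topology this is a compact, convex, metrizable set. For $q\in\mathcal Q$ the operator $-\Delta+q$ satisfies the maximum principle. We denote by $P_qh$ the solution of $(\Delta-q)v=0$ with boundary value $h$, and by $G_q$ the Dirichlet inverse of $-\Delta+q$. The kernel $G_q(x,y)$ is symmetric, positive, and continuous off the diagonal. For $q,r\in\mathcal Q$,

$$P_qh-P_rh=G_q\big((r-q)P_rh\big),\qquad G_q-G_r=G_q(r-q)G_r. \tag{2.1}$$

The functions $g_q=G_q(x_0,\cdot)$ satisfy

$$0<g_L\le g_q\le g_\ell\le C_0\,g_L. \tag{2.2}$$

The last inequality holds because $g_\ell$ and $g_L$ have the same leading singularity and, by Hopf's lemma, vanish exactly to first order on $\partial\Omega$.

For $p>d$, the operators $G_q:L^p\to W^{2,p}$ are uniformly bounded. By compactness, for fixed $h$ and $R\in L^p$ the maps $q\mapsto P_qh$ and $q\mapsto G_qR$ are continuous from $\mathcal Q$ to $C(\overline\Omega)$.

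We use the following standard consequence of unique continuation.

**Theorem 2.1 (Runge approximation [20, 21]).** *Let $q\in\mathcal Q$, and let $K\subset\Omega$ be a finite union of disjoint closed boxes. Every solution of $(\Delta-q)v=0$ near $K$ is a uniform limit on $K$ of functions $P_qh$.*

A point of $\overline\Omega$ is interior exactly when $P_qh>0$ there for all nonzero $h\ge0$. Together with Theorem 2.1, this shows that the functions $P_qh/P_q1$ separate the points of $\overline\Omega$.

### 2.2 Admissible sources and the sensor map

**Definition 2.2.** A continuous function $\psi:\overline\Omega\times\mathbb R\to\mathbb R$ is *admissible* if, for some $\ell,L$ as above,

$$\ell\le\frac{\psi(x,z)-\psi(x,z')}{z-z'}\le L\qquad(z\ne z'), \tag{2.3}$$

and there are $q^+,q^-\in C^\infty(\overline\Omega)$, the *asymptotic slopes*, such that

$$\sup_{x,z}\big|\psi(x,z)-q^+(x)z_++q^-(x)z_-\big|<\infty. \tag{2.4}$$

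It is *affine* if $\psi(x,z)=q(x)z+s(x)$ for all $x$ and $z$.

Every finite feedforward network in $(x,z)$ with $\tanh$, sigmoid, softplus or ReLU activations is Lipschitz and satisfies (2.4). It is therefore admissible whenever it obeys the lower bound in (2.3). When comparing two sources we use common constants $\ell,L$.

Under (2.3), the shifted Picard map $u\mapsto P_Lf+G_L(Lu-\psi(\cdot,u))$, which is the iteration implemented by the recurrent PFNN of [3], contracts $L^2(\Omega)$ by the factor $(L-\ell)/(L+\lambda_1)<1$. Thus (1.1) has a unique solution $u^\psi_f$, and it belongs to $C(\overline\Omega)\cap W^{2,p}_{\rm loc}$ for all $p<\infty$. The *sensor map* is

$$F_\psi(f)=u_f^\psi(x_0).$$

We write $\psi_1\sim\psi_2$ if $F_{\psi_1}=F_{\psi_2}$.

Let $w\in C(\overline\Omega)$ satisfy $\Delta w\in C(\overline\Omega)$ and vanish on $\partial\Omega\cup\{x_0\}$. If

$$\psi_2(x,z)=\psi_1(x,z+w(x))-\Delta w(x), \tag{2.5}$$

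then $u_f^{\psi_2}=u_f^{\psi_1}-w$ for all $f$, so $\psi_1\sim\psi_2$. We call such sources *gauge equivalent*.

Our limiting arguments need a larger class. Let $\mathcal N$ consist of the functions $\psi$ that are measurable in $x$, satisfy (2.3), and have $\psi(x,0)=0$. Sources that agree for almost every $x$ are identified. We say $\psi_n\to\psi$ in $\mathcal N$ if $\psi_n(\cdot,z)\to\psi(\cdot,z)$ weak-\* for every $z$. The definitions of $u^\psi_f$, $F_\psi$ and $\sim$ extend to $\mathcal N$.

The *lower and upper slopes* $a_\psi(x)$ and $b_\psi(x)$ are the infimum and supremum of the quotients in (2.3). Subtracting equations gives

$$u^\psi_{f+h}-u^\psi_f=P_qh\quad\text{for some }q\text{ with }a_\psi\le q\le b_\psi, \tag{2.6}$$

$$u_f^{\psi_2}-u_f^{\psi_1}=G_q\big[(\psi_1-\psi_2)(\cdot,u_f^{\psi_1})\big]\quad\text{for some }q\in\mathcal Q. \tag{2.7}$$

**Lemma 2.3.** *The space $\mathcal N$ is compact and metrizable, and $\psi\mapsto F_\psi(f)$ is continuous on it for each $f$.*

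*Proof.* By (2.3), it suffices to test convergence at rational $z$, and a diagonal argument gives the first claim.

Let $\psi_n\to\psi$ and $u_n=u_f^{\psi_n}$. These functions are uniformly bounded by (2.6). Since $u_n=P_0f-G_0\psi_n(\cdot,u_n)$, they are precompact in $C(\overline\Omega)$. Suppose that $u_n\to u$ along a subsequence. Approximating $u$ uniformly by simple functions and using (2.3), we find that $\psi_n(\cdot,u_n)\to\psi(\cdot,u)$ weak-\*. Hence $u=u_f^\psi$. ∎

### 2.3 The Calderón problem with local data

For a positive definite matrix field $\gamma$ and a diffeomorphism $\Psi$, put

$$\Psi_*\gamma=\big(D\Psi\,\gamma\,D\Psi^{\top}/|\det D\Psi|\big)\circ\Psi^{-1}.$$

**Theorem 2.4 ([13] for $d=2$; [14] for $d\ge3$).** *Let $M\subset\mathbb R^d$ be a bounded connected domain with smooth boundary, and let $\Sigma\subset\partial M$ be nonempty and relatively open. Let $\gamma_1,\gamma_2$ be smooth, symmetric, positive definite matrix fields on $\overline M$ that coincide near $\Sigma$. Suppose that the Dirichlet-to-Neumann maps of $\nabla\cdot\gamma_j\nabla$ agree on $\Sigma$ for all smooth data supported in $\Sigma$. Then $\gamma_2=\Psi_*\gamma_1$ for a diffeomorphism $\Psi$ of $\overline M$ that is the identity on $\Sigma$.*

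The preprint [14] is stated for Riemannian metrics $\mathfrak g$, which correspond to conductivities through $\gamma=\sqrt{\det\mathfrak g}\,\mathfrak g^{-1}$; see also [15]. We use Theorem 2.4 only in Proposition 3.10.

## 3. Methodology: From One Sensor to the Source

We first show that the sensor distinguishes any two sources in $\mathcal N$ whose difference is bounded. The main task is then to recover the asymptotic slopes, including in the region where the equation is linear.

### 3.1 Steering the solution from the boundary

**Proposition 3.1 (Density in measure).** *Let $\psi\in\mathcal N$ and let $U:\Omega\to\mathbb R$ be measurable. There are boundary data $f_n$ such that $u^\psi_{f_n}\to U$ in measure.*

*Proof.* We may assume $U\in C(\overline\Omega)$. For small $\epsilon>0$, choose finitely many disjoint closed boxes $Q_i$ of diameter at most $\epsilon$, at distance more than $2\epsilon$ from $\partial\Omega$, whose union $K$ satisfies $|\Omega\setminus K|\le C\epsilon$.

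In the ball of radius $\epsilon$ about the centre $y_i$ of $Q_i$, solve $\Delta U_i=\psi(x,U_i)$ with the constant boundary value $U(y_i)$. Then $|U_i-U(y_i)|\le C\epsilon^2$. Using cutoffs with disjoint supports, we obtain a compactly supported $W\in W^{2,p}(\Omega)$, $p>d$, that equals $U_i$ near each $Q_i$. The residual $R=\psi(\cdot,W)-\Delta W$ vanishes near $K$.

For $q\in\mathcal Q$, the function $G_qR$ solves $(\Delta-q)v=0$ near $K$. By Theorem 2.1 there is an $h$ with

$$\sup_K|P_qh-G_qR|<\epsilon.$$

This condition is open in $q$ and convex in $h$. A finite partition of unity on $\mathcal Q$ therefore gives a continuous choice $q\mapsto h(q)$. The function $Y(q)=P_qh(q)-G_qR\in C(\overline\Omega)$ depends continuously on $q$. It solves $\Delta Y=qY+R$ and satisfies $|Y|<\epsilon$ on $K$.

The correspondence

$$q\longmapsto\{q'\in\mathcal Q:\ q'\,Y(q)=\psi(\cdot,W+Y(q))-\psi(\cdot,W)\}$$

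has nonempty convex values, by (2.3), and a closed graph. By the Kakutani–Fan–Glicksberg theorem it has a fixed point $q$. Then $W+Y(q)$ solves (1.1) with $f=h(q)$. On $K$ it differs from $U$ by a quantity that tends to zero uniformly as $\epsilon\to0$. ∎

**Proposition 3.2 (Sources at bounded distance).** *If $\psi_1,\psi_2\in\mathcal N$ and $\delta=\psi_1-\psi_2$ is bounded, then*

$$\frac12\int_\Omega g_L\sup_z|\delta(x,z)|\,dx\ \le\ \sup_f|F_{\psi_1}(f)-F_{\psi_2}(f)|\ \le\ \int_\Omega g_\ell\sup_z|\delta(x,z)|\,dx. \tag{3.1}$$

*Proof.* By (2.7),

$$F_{\psi_2}(f)-F_{\psi_1}(f)=\int_\Omega g_q\,\delta(x,u_f^{\psi_1})\,dx,$$

where $q$ depends on $f$. This gives the upper bound.

Since $\delta(x,0)=0$, there is a measurable, rational-valued $U$ with $\delta(x,U)\ge(\sup_z\delta-\epsilon)_+$. Choose $f_n$ with $u^{\psi_1}_{f_n}\to U$ in measure. Dominated convergence and (2.2) give

$$\liminf_n\,\big(F_{\psi_2}(f_n)-F_{\psi_1}(f_n)\big)\ge\int_\Omega g_L\,\delta(x,U)\,dx.$$

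So the middle term of (3.1) is at least $\int g_L\sup_z\delta$. In the same way it is at least $\int g_L\sup_z(-\delta)$. Averaging the two bounds completes the proof. ∎

### 3.2 Operations that preserve equality of sensor maps

For $\psi\in\mathcal N$ and measurable $U$, define the translate

$$\psi^U(x,z)=\psi(x,U(x)+z)-\psi(x,U(x)).$$

The *hull* $\mathcal H(\psi)$ is the closure of the set of translates in $\mathcal N$. Linear inequalities pass to weak-\* limits, so each $\alpha\in\mathcal H(\psi)$ has the following properties:

- $a_\psi\le a_\alpha\le b_\alpha\le b_\psi$.
- If $\psi-r(x)z$ is bounded, so is $\alpha-r(x)z$.
- $\alpha(x,\cdot)$ is convex (concave) for almost every $x$ at which $\psi(x,\cdot)$ is convex (concave).

**Lemma 3.3.** *(i) The hull is convex. If it contains $\alpha$ and $\beta$, it contains $1_D\alpha+1_{\Omega\setminus D}\beta$ for every measurable $D$.*

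*(ii) If $\psi_1\sim\psi_2$ in $\mathcal N$, then for each $\alpha_1\in\mathcal H(\psi_1)$ there is $\alpha_2\in\mathcal H(\psi_2)$ with $\alpha_1\sim\alpha_2$.*

*Proof.* (i) The second statement holds for translates and passes to the limit. Applying it to sets whose indicators converge weak-\* to a constant gives convexity.

(ii) If $U_n\to U$ in measure, then $\psi_1^{U_n}\to\psi_1^U$ in $\mathcal N$. By Proposition 3.1 there are thus $f_n$ such that, with $u_{j,n}=u^{\psi_j}_{f_n}$, we have $\psi_1^{u_{1,n}}\to\alpha_1$. The sensor map of $\psi_j^{u_{j,n}}$ is

$$h\mapsto F_{\psi_j}(f_n+h)-F_{\psi_j}(f_n),$$

which does not depend on $j$. By Lemma 2.3, any limit point $\alpha_2$ of $\psi_2^{u_{2,n}}$ will do. ∎

Note that we have no control over the solutions $u_{2,n}$ of the second equation. The next lemma supplies the information about $\alpha_2$ that we need. Define the *envelope* and the *nonlinearity measure* of $\psi\in\mathcal N$ by

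$$\psi^*(x,z)=\min\big(a_\psi(x)z,\ b_\psi(x)z\big),\qquad dm_\psi=g_L\,(b_\psi-a_\psi)\,dx.$$

The envelope is positively homogeneous in $z$ and has the same lower and upper slopes as $\psi$. The measure $m_\psi$ vanishes exactly when $\psi$ is linear.

**Lemma 3.4 (Comparison inequality).** *For $\psi\in\mathcal N$,*

$$F_{\psi^*}(h)=\max_{a_\psi\le q\le b_\psi}P_qh(x_0)=\sup_{f,\ t>0}\frac{F_\psi(f+th)-F_\psi(f)}t. \tag{3.2}$$

*Consequently, $\psi_1\sim\psi_2$ implies $\psi_1^*\sim\psi_2^*$. It also implies that, for any potentials $r_j$ with $a_{\psi_j}\le r_j\le b_{\psi_j}$ and all $h$,*

$$C_0^{-1}\int|P_{r_1}h|\,dm_{\psi_1}\le\int|P_{r_2}h|\,dm_{\psi_2}\le C_0\int|P_{r_1}h|\,dm_{\psi_1}. \tag{3.3}$$

*Proof.* Write $a,b$ for the slopes of $\psi$, and let $u^*=u_h^{\psi^*}$. If $a\le q\le b$, then $\Delta u^*\le qu^*$, so $u^*\ge P_qh$. Equality holds when $q=a$ on $\{u^*\ge0\}$ and $q=b$ elsewhere. This proves the first identity. By (2.6), the supremum in (3.2) is at most the maximum.

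For the converse, choose a measurable, rational-valued $U_t$ that minimizes

$$\tau\mapsto t^{-1}\big[\psi(x,\tau+tu^*(x))-\psi(x,\tau)\big]$$

to within $t$. Put $\beta_t(x,z)=t^{-1}\psi^{U_t}(x,tz)$. The numbers $a(x)$ and $b(x)$ are the essential infimum and supremum of $\partial_z\psi(x,\cdot)$. Hence $\beta_t(\cdot,u^*)\to\psi^*(\cdot,u^*)$ pointwise and boundedly as $t\to0$. By (2.7),

$$t^{-1}F_{\psi^{U_t}}(th)=F_{\beta_t}(h)\longrightarrow F_{\psi^*}(h).$$

As in the proof of Lemma 3.3, the left side is a limit of the quotients in (3.2). This proves (3.2).

Now let $a\le r\le b$ and $v=P_rh$. By (2.1) and (3.2),

$$F_{\psi^*}(h)-v(x_0)=\max_{a\le q\le b}\int_\Omega g_q\,(r-q)\,v\,dx.$$

The pointwise maximum of $(r-q)v$ is the nonnegative function $(r-a)v_++(b-r)v_-$. So the right side lies between the integrals of this function against $g_L$ and against $C_0g_L$. Adding the same bounds for $-h$ gives

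$$\int|P_rh|\,dm_\psi\le F_{\psi^*}(h)+F_{\psi^*}(-h)\le C_0\int|P_rh|\,dm_\psi.$$

The middle term depends only on $F_\psi$, and (3.3) follows. ∎

**Definition 3.5.** Let $\psi_1\sim\psi_2$ in $\mathcal N$. We call $(r_1,r_2)\in\mathcal Q^2$ a *reference pair* in either of two cases:

- **(R1)** Both functions $\psi_j-r_jz$ are bounded.
- **(R2)** Both $\psi_j$ are positively homogeneous in $z$, and $(r_1,r_2)$ is $(a_{\psi_1},a_{\psi_2})$ or $(b_{\psi_1},b_{\psi_2})$.

In both cases $a_{\psi_j}\le r_j\le b_{\psi_j}$. For measurable $D$, the source

$$\psi_{1,D}=1_D\,\psi_1+1_{\Omega\setminus D}\,r_1z$$

has its nonlinearity switched off outside $D$.

**Lemma 3.6 (Localization).** *Given a reference pair and a measurable set $D$, there is $\alpha_D\in\mathcal H(\psi_2)$ with $\alpha_D\sim\psi_{1,D}$ and $a_{\alpha_D}\le r_2\le b_{\alpha_D}$. For all $h$,*

$$C_0^{-1}\int_D|P_{r_1}h|\,dm_{\psi_1}\le\int|P_{r_2}h|\,dm_{\alpha_D}\le C_0\int_D|P_{r_1}h|\,dm_{\psi_1}. \tag{3.4}$$

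*Proof.* We first check that $r_1z\in\mathcal H(\psi_1)$. In case (R1), the averages $T^{-1}\int_0^T\psi_1^{\tau}\,d\tau$ of constant translates lie in the hull by convexity, and they differ from $r_1z$ by $O(|z|/T)$. In case (R2), take $U=\pm n$, choosing at each $x$ a half-line on which the slope is $r_1(x)$, and let $n\to\infty$. Lemma 3.3 now gives $\psi_{1,D}\in\mathcal H(\psi_1)$ and an equivalent $\alpha=\alpha_D\in\mathcal H(\psi_2)$.

In case (R1), $\alpha-r_2z$ is bounded, which forces $a_\alpha\le r_2\le b_\alpha$.

Consider case (R2) with lower slopes. For every source, $F_{\psi^*}(1)=P_{a_\psi}1(x_0)$. Both $\psi_1$ and $\psi_{1,D}$ have lower slope $r_1$, so Lemma 3.4 gives

$$P_{a_\alpha}1(x_0)=P_{r_1}1(x_0)=P_{r_2}1(x_0).$$

Since $a_\alpha\ge r_2$, identity (2.1) forces $a_\alpha=r_2$. For upper slopes, the boundary value $-1$ gives $b_\alpha=r_2$ in the same way.

Finally, (3.4) is (3.3) for the pair $\psi_{1,D}\sim\alpha_D$. ∎

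### 3.3 Recovery of the Poisson kernel and Green's function

In this subsection, $\psi_1\sim\psi_2$ are nonlinear sources in $\mathcal N$ with a reference pair $(r_1,r_2)$. We set

$$S_j=\operatorname{supp}m_{\psi_j}\subset\overline\Omega,\qquad e_j=P_{r_j}1,\qquad V_jh=\frac{P_{r_j}h}{e_j},\qquad \Gamma_j(x,y)=\frac{G_{r_j}(x,y)}{e_j(x)e_j(y)}.$$

We call a nonempty compact set $D\subset\Omega$ a *dust* if it is the support of the measure $1_D\,dx$ and is contained in $Z^d$ for some closed nowhere dense $Z\subset\mathbb R$. Taking an increasing sequence of sets $Z$ with $|\mathbb R\setminus Z|\to0$, we see that every nonempty open subset of $\Omega$ is, up to a null set, an increasing union of dusts contained in it.

A dust can be covered by finitely many disjoint closed boxes of arbitrarily small diameter. Applying Theorem 2.1 to locally constant multiples of $e_1$, we obtain:

$$\text{the restrictions of the functions }V_1h\text{ to a dust }D\text{ are dense in }C(D). \tag{3.5}$$

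**Proposition 3.7 (Poisson kernels).** *There is a homeomorphism $\phi:S_1\to S_2$, mapping $S_1\cap\Omega$ onto $S_2\cap\Omega$, such that*

$$V_1h=(V_2h)\circ\phi\quad\text{on }S_1,\quad\text{for all }h. \tag{3.6}$$

*Moreover, if $D\subset S_1$ is a dust, then $\alpha_D=r_2z$ outside $\phi(D)$.*

*Proof.* Fix $y\in S_1$ and let $D_n=\Omega\cap B(y,1/n)$. The measures $m_{\alpha_{D_n}}/m_{\psi_1}(D_n)$ are supported in $S_2$. By (3.4) with $h=1$, their masses are bounded above and away from zero. A subsequence converges weakly to a nonzero measure $\mu$ on $S_2$, and (3.4) gives

$$\int|P_{r_2}h|\,d\mu\le C_0\,|P_{r_1}h(y)|\quad\text{for all }h.$$

Replace $h$ by $h-V_1h(y)$, so that the right side vanishes. It follows that $V_2h(y')=V_1h(y)$ for all $h$ and every $y'\in\operatorname{supp}\mu$.

The functions $V_2h$ separate points, so $y'=\phi(y)$ is unique. The graph of $\phi$ is closed, so $\phi$ is continuous. Exchanging the two sources gives its inverse. The description of interior points after Theorem 2.1 shows that $\phi$ and $\phi^{-1}$ preserve them.

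Now let $D\subset S_1$ be a dust, and let $y\in(S_1\cap\Omega)\setminus D$. By Theorem 2.1 there are $h_n$ such that $V_1h_n\to0$ uniformly on $D$ and $V_1h_n\to1$ uniformly on a fixed box around $y$. By (3.4) and (3.6), $m_{\alpha_D}$ vanishes on a neighbourhood of $\phi(y)$ in $S_2$. Thus $m_{\alpha_D}$ is carried by $\phi(D)$. Outside this set, $a_{\alpha_D}=r_2=b_{\alpha_D}$ almost everywhere. ∎

From now on we identify $S_2$ with $S_1$ through $\phi$ when comparing functions, kernels and measures. To reach the Green's functions, we apply Proposition 3.7 a second time, with different potentials.

The following formulas describe a change of potential. Let $E\subset S_1\cap\Omega$ be a Borel set. Suppose that $r_j+\sigma_j\in\mathcal Q$, that $\sigma_1=0$ outside $E$, and that $\sigma_2=0$ outside $\phi(E)$. Let $\nu_j$ be the measure $e_j^2\sigma_j\,dx$. On bounded Borel functions on $E$, define

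$$T_jV=V+\int_E\Gamma_j(\cdot,y)V(y)\,d\nu_j(y). \tag{3.7}$$

By (2.1), $T_j$ is invertible, with

$$T_j^{-1}V=V-e_j^{-1}G_{r_j+\sigma_j}(\sigma_je_jV), \tag{3.8}$$

and

$$T_j^{-1}V_jh=\frac{P_{r_j+\sigma_j}h}{e_j},\qquad T_j^{-1}\Gamma_j(\cdot,y)=\frac{G_{r_j+\sigma_j}(\cdot,y)}{e_j\,e_j(y)}. \tag{3.9}$$

In the last identity, the integral (3.8) is evaluated at points other than $y$, where it converges.

**Proposition 3.8 (Green's functions).** *Let $(s_1,s_2)$ be $(a_{\psi_1},a_{\psi_2})$ or $(b_{\psi_1},b_{\psi_2})$. Suppose that $s_1\ne r_1$ almost everywhere in a nonempty open set $O\subset\Omega$. Then $O\subset S_1$, and there is $\rho>0$ such that*

$$\Gamma_1(x,y)=\rho\,\Gamma_2(\phi(x),\phi(y))\qquad(x,y\in O,\ x\ne y), \tag{3.10}$$

$$\rho\int_Ee_1^2\,|s_1-r_1|\,dx\le\int_{\phi(E)}e_2^2\,|s_2-r_2|\,dx\qquad(E\subset O\text{ Borel}). \tag{3.11}$$

*Proof.* We have $b_{\psi_1}>a_{\psi_1}$ almost everywhere in $O$, so $O\subset S_1$. Let $D\subset O$ be a dust. Write the slopes of $\psi_{1,D}$ and $\alpha_D$ of the same kind as $s_j$ (lower or upper) as $r_1+\sigma_1$ and $r_2+\sigma_2$. Then $\sigma_1=1_D(s_1-r_1)$. By Lemma 3.6 and Proposition 3.7,

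$$|\sigma_2|\le1_{\phi(D)}\,|s_2-r_2|.$$

By Lemma 3.4, the envelopes $\psi_{1,D}^*$ and $\alpha_D^*$ are equivalent, and $(r_1+\sigma_1,r_2+\sigma_2)$ is a reference pair for them of type (R2). The nonlinearity measure of the first has support $D$, and that of the second is supported in $\phi(D)$. Apply Proposition 3.7 to these envelopes and use (3.9) with $E=D$. For each $x\in D$ we obtain $x'\in D$ and $\kappa>0$ such that

$$(T_1^{-1}V_1h)(x)=\kappa\,(T_2^{-1}V_2h)(x')\quad\text{for all }h.$$

By (3.6) and (3.5), it follows that

$$(T_1^{-1}V)(x)=\kappa\,(T_2^{-1}V)(x')\quad\text{for all }V\in C(D).$$

This is an equality of two measures on $D$. By (3.8), their atomic parts are $\delta_x$ and $\kappa\delta_{x'}$. Hence $x'=x$ and $\kappa=1$. Since $x$ was arbitrary, $T_1^{-1}=T_2^{-1}$, and so $T_1=T_2$.

The ratio $R(x,y)=\Gamma_1(x,y)/\Gamma_2(\phi(x),\phi(y))$ is positive, symmetric and continuous off the diagonal. By (3.7),

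$$d\nu_2=R(x,\cdot)\,d\nu_1\quad\text{for every }x\in D.$$

The measure $\nu_1$ has support $D$. Therefore, off the diagonal of $D\times D$, the ratio $R(x,y)$ does not depend on $x$. By symmetry it is a constant $\rho$, and $\nu_2=\rho\nu_1$.

This proves (3.10) and (3.11) with $D$ in place of $O$. Let $D$ run through an increasing sequence of dusts whose union has full measure in $O$. The constant $\rho$ does not change, and both statements pass to the limit. ∎

### 3.4 The identification theorem

We say that potentials $p_1,p_2\in\mathcal Q$ are *linked* if there are a nonempty open set $O\subset\Omega$, a continuous injection $\phi:O\to\Omega$, a function $\kappa>0$ on $O$ and a constant $\rho>0$ such that, for all $h$ and all $x\ne y$ in $O$,

$$P_{p_1}h(x)=\kappa(x)\,P_{p_2}h(\phi(x)),\qquad G_{p_1}(x,y)=\rho\,\kappa(x)\kappa(y)\,G_{p_2}(\phi(x),\phi(y)). \tag{3.12}$$

**Proposition 3.9.** *Let $\psi_1\sim\psi_2$ be admissible sources in $\mathcal N$, and suppose that $\psi_1$ is not linear. Then $q_1^+,q_2^+$ are linked, and so are $q_1^-,q_2^-$.*

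*Proof.* The source $t^{-1}\psi_j(x,tz)$ has sensor map $h\mapsto t^{-1}F_{\psi_j}(th)$. Letting $t\to\infty$ and using Lemma 2.3, we see that the sources

$$\psi_j^\infty=q_j^+z_+-q_j^-z_-$$

are equivalent. By (3.3), either both are linear or neither is.

*Case 1: both are linear.* Then $r_j=q_j^+=q_j^-$ is a reference pair of type (R1) for $\psi_1,\psi_2$. The continuous function $\psi_1-r_1z$ is not identically zero. Hence, on some nonempty open set, either $b_{\psi_1}>r_1$ or $a_{\psi_1}<r_1$. Propositions 3.7 and 3.8 give (3.12), with $\kappa=e_1/(e_2\circ\phi)$.

*Case 2: neither is linear.* We apply Section 3.3 to $\psi_1^\infty\sim\psi_2^\infty$, with

$$r_j=\min(q_j^+,q_j^-),\qquad s_j=\max(q_j^+,q_j^-).$$

Let $O_j^\pm=\{x\in\Omega:\pm(q_j^+-q_j^-)>0\}$, so that $S_j$ is the closure of $O_j^+\cup O_j^-$. Proposition 3.8 applies on $O_1^+\cup O_1^-$, and (3.10) extends by continuity to $S_1\cap\Omega$. With the two sources exchanged, it applies with $\phi^{-1}$ and $\rho^{-1}$. The two inequalities (3.11) show that the measures $n_j=e_j^2(s_j-r_j)\,dx$ satisfy

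$$n_2=\rho\,\phi_*n_1. \tag{3.13}$$

We claim that $\phi$ maps no point of $O_1^+$ into $O_2^-$. Otherwise there is a dust $D\subset O_1^+$ with $\phi(D)\subset O_2^-$. The source $\alpha_D$ is then concave in $z$ on $\phi(D)$ and linear elsewhere.

For any source $\psi\in\mathcal N$, the solutions $u_{\pm1}$ with constant boundary values $\pm1$ satisfy $u_1>0>u_{-1}$, and

$$F_\psi(1)+F_\psi(-1)=P_{Q_+}1(x_0)-P_{Q_-}1(x_0),\qquad Q_\pm=\psi(\cdot,u_{\pm1})/u_{\pm1}.$$

For $\alpha_D$, concavity gives $Q_+\le Q_-$, so this number is nonnegative. For $\psi^\infty_{1,D}$ we have $Q_+-Q_-=1_D(q_1^+-q_1^-)$, so it is negative. This contradicts $\alpha_D\sim\psi^\infty_{1,D}$ and proves the claim. Likewise, no point of $O_1^-$ is mapped into $O_2^+$.

It follows that (3.13) holds separately for the restrictions of the $n_j$ to $O_j^+$ and to $O_j^-$. The restriction to $O_j^+$ is $\nu_j=e_j^2\sigma_j\,dx$, where $\sigma_j=q_j^+-r_j$. Thus on $E=S_1\cap\Omega$ we have $\Gamma_1=\rho\Gamma_2$ and $\nu_2=\rho\nu_1$, so $T_1=T_2$ in (3.7). Now (3.6), (3.9) and (3.10) give (3.12) for $p_j=q_j^+$, with $O=O_1^+\cup O_1^-$ and $\kappa=e_1/(e_2\circ\phi)$. The restrictions to $O_j^-$ give the result for $q_j^-$. ∎

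**Proposition 3.10.** *Linked potentials $p_1,p_2\in\mathcal Q\cap C^\infty(\overline\Omega)$ are equal.*

*Proof.* We now put $e_j=P_{p_j}1$, $V_jh=P_{p_j}h/e_j$, $\gamma_1=e_1^2$ and $\gamma_2=e_2^2/\rho$. We have $\nabla\cdot(e_j^2\nabla(v/e_j))=e_j(\Delta-p_j)v$. Hence $V_jh$ solves $\nabla\cdot(\gamma_j\nabla V)=0$ with boundary value $h$. Taking $h=1$ in (3.12) gives $\kappa=e_1/(e_2\circ\phi)$. So (3.12) becomes

$$V_1h=(V_2h)\circ\phi,\qquad \mathcal G_1(x,y)=\mathcal G_2(\phi(x),\phi(y))\qquad\text{on }O, \tag{3.14}$$

where $\mathcal G_j$ is the Dirichlet Green's function of $-\nabla\cdot\gamma_j\nabla$.

*Step 1. A continuous map into $\Omega$ that satisfies the first identity in (3.14) on an open set is a smooth conformal local diffeomorphism there.*

This is the argument of [17]. At an interior point, every 2-jet compatible with the equation is the jet of a local solution, as one sees by perturbing harmonic polynomials on a small ball. By Theorem 2.1 and interior estimates, the jets of the functions $V_jh$ form a dense subspace of this finite-dimensional space, hence all of it.

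In particular, $d$ of the functions $V_2h$ form coordinates near $\phi(x)$, so $\phi$ is smooth. The gradients of the $V_1h$ span $\mathbb R^d$, so $D\phi$ is invertible. Choose $V_2h$ with zero gradient and an arbitrary trace-free Hessian $H$ at $\phi(x)$. The equation for $V_1h$ gives $\operatorname{tr}(H\,D\phi\,D\phi^\top)=0$. Thus $D\phi\,D\phi^\top=\lambda^2I$ for some $\lambda>0$.

*Step 2. The first identity in (3.14) extends to $\overline\Omega$.*

Comparing the leading singularities of the Green's functions in (3.14) gives $\gamma_2\circ\phi=\lambda^{2-d}\gamma_1$. That is, $\gamma_2=\phi_*\gamma_1$ on $\phi(O)$.

Take a ball $B$ with $\overline B\subset O$. By the disc theorem [22], there is a diffeomorphism $\Theta$ of $\overline\Omega$ equal to $\phi$ near $\overline B$. If $\phi$ reverses orientation, we apply that theorem after composing with an orientation-reversing diffeomorphism of $\overline\Omega$, which exists because $\overline\Omega$ is diffeomorphic to a ball.

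Let $\tilde\gamma=(\Theta^{-1})_*\gamma_2$. Near $\overline B$, the conductivities $\tilde\gamma$ and $\gamma_1$ coincide, and so do their Green's functions. They therefore have the same single layer operator on $\Sigma=\partial B$. This operator is the inverse of the sum of two Dirichlet-to-Neumann maps on $\Sigma$: that of $B$, and that of $M=\Omega\setminus\overline B$ with zero data on $\partial\Omega$. The maps of $B$ coincide, so the maps of $M$ coincide too. By Theorem 2.4, $\tilde\gamma=\Psi_*\gamma_1$ on $M$, with $\Psi$ equal to the identity on $\Sigma$.

The functions $V_1h$ and $(V_2h)\circ\Theta\circ\Psi$ solve the same equation in $M$. Since $(V_2h)\circ\Theta=V_1h$ near $\Sigma$ and $\Psi$ fixes $\Sigma$, they have the same trace and the same flux on $\Sigma$. By unique continuation they are equal. Extending $\phi|_B$ by $\Theta\circ\Psi$, we obtain a homeomorphism $\phi$ of $\overline\Omega$ with $V_1h=(V_2h)\circ\phi$ everywhere.

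*Step 3. The map is the identity.*

On $\partial\Omega$ we have $h=h\circ\phi$ for all $h$, so $\phi$ fixes $\partial\Omega$. By Step 1 it is conformal in $\Omega$. The vector $|\nabla\phi_i|^{d-2}\nabla\phi_i$ is, up to a constant sign, a row of the cofactor matrix of $D\phi$, so it is divergence free. Thus $\phi_i$ and $x_i$ solve the $d$-Laplace equation with the same boundary values. By the comparison principle, $\phi$ is the identity.

Hence $V_1h=V_2h$ for all $h$. Subtracting their equations gives $\nabla\log(e_1/e_2)\cdot\nabla V_1h=0$, so $e_1/e_2$ is constant. It equals $1$ on $\partial\Omega$. Therefore $p_1=\Delta e_1/e_1=\Delta e_2/e_2=p_2$. ∎

We can now prove the main result.

**Theorem 3.11 (Identification from one sensor).** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain whose closure is diffeomorphic to a closed ball. Let $x_0\in\Omega$, and let $\psi_1$ be admissible.*

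1. *Suppose that $\psi_1$ is not affine. Then an admissible source $\psi_2$ satisfies $u_f^{\psi_2}(x_0)=u_f^{\psi_1}(x_0)$ for all $f\in C(\partial\Omega)$ if and only if it is gauge equivalent to $\psi_1$.*
2. *Suppose that $\psi_1$ is affine. Then some admissible source has the same sensor map as $\psi_1$ and is not gauge equivalent to it.*

*Proof.* (1) We have seen that gauge equivalent sources have the same sensor map. Conversely, suppose that $\psi_1\sim\psi_2$. Let $U_j$ be the solution for $\psi_j$ with zero boundary data. The translates $\psi_j^{U_j}$ are admissible, belong to $\mathcal N$, and have asymptotic slopes $q_j^\pm$. Their sensor maps are $F_{\psi_j}-F_{\psi_j}(0)$, so they are equivalent. The first of them is not linear.

By Propositions 3.9 and 3.10, $q_1^\pm=q_2^\pm$. By (2.4), the difference $\psi_1^{U_1}-\psi_2^{U_2}$ is therefore bounded. By Proposition 3.2 and continuity, it vanishes. The function $w=U_1-U_2$ vanishes on $\partial\Omega$ and at $x_0$, and

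$$\psi_2(x,z)=\psi_1^{U_1}(x,z-U_2)+\Delta U_2=\psi_1(x,z+w)-\Delta w.$$

(2) Let $\psi_1=qz+s$, where $q$ is smooth by (2.4). Take a nonzero $\eta\in C_c^\infty(\Omega\setminus\{x_0\})$ that is small in $C^2$, and put

$$\tilde q=q+\frac{(\Delta-q)\eta}{g_q+\eta}.$$

Then $\tilde q$ is smooth, $\min\tilde q>-\lambda_1$, and $\tilde q\ne q$. Substitution shows that $g_{\tilde q}=g_q+\eta$. By (2.1),

$$P_{\tilde q}f(x_0)-P_qf(x_0)=-\int_\Omega\big((\Delta-q)\eta\big)\,P_qf\,dx=0.$$

Choose a constant $\tilde s$ with $\tilde s\int g_{\tilde q}=\int g_qs$. Then $\tilde qz+\tilde s\sim\psi_1$. These two sources are not gauge equivalent, since (2.5) preserves the slope of an affine source. ∎

**Remark 3.12.** Theorem 2.4 is not needed for part (1) if $q_1^+\ne q_1^-$ on a dense set. Nor is it needed if $q_1^+\equiv q_1^-$ and $\psi_1(x,\cdot)$ is non-affine for a dense set of $x$. In these cases $S_1=\overline\Omega$ in the proof of Proposition 3.9. The first identity in (3.14) then holds on $\overline\Omega$, and Step 2 above can be skipped.

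## 4. Consequences for Training

### 4.1 A loss that identifies the source

By Theorem 3.11, if $\psi$ is admissible and not affine, then one sensor determines every response $u_f-u_{f_0}$ throughout $\Omega$. Only the single function $u_{f_0}$ is missing, and this is what the experiment of [3] observes.

Fix $f_0$, a dense sequence $(x_i)_{i\ge1}$ in $\Omega$, and a dense sequence $(f_i)_{i\ge1}$ in $C(\partial\Omega)$. For a model $\psi_\theta$, consider

$$\mathcal L_n(\psi_\theta)=\frac1n\sum_{i=1}^n\big|u^{\psi_\theta}_{f_0}(x_i)-u^\psi_{f_0}(x_i)\big|^2+\frac1n\sum_{i=1}^n\big|u^{\psi_\theta}_{f_i}(x_0)-u^\psi_{f_i}(x_0)\big|^2.$$

The first sum corresponds to the data term of [3], and the second uses one sensor. The approximation theorem of [3] passes from an accurate source to a small loss. For $\mathcal L_n$ we obtain the converse.

**Corollary 4.1.** *Let $\psi$ be admissible and not affine. Let $\mathcal K$ be a family of admissible sources with common constants $\ell,L$ that is compact for locally uniform convergence on $\overline\Omega\times\mathbb R$. For every $\epsilon>0$ there are $n$ and $\delta>0$ such that*

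$$\psi_\theta\in\mathcal K,\quad\mathcal L_n(\psi_\theta)\le\delta\qquad\Longrightarrow\qquad\sup_{x\in\overline\Omega,\ |z|\le1/\epsilon}|\psi_\theta(x,z)-\psi(x,z)|\le\epsilon.$$

*Proof.* Otherwise there are $\psi_n\in\mathcal K$ that violate the conclusion and satisfy $\mathcal L_n(\psi_n)\le n^{-2}$. A subsequence converges to some $\psi'\in\mathcal K$. By (2.7), the corresponding solutions converge uniformly for each fixed $f$. Hence $u_{f_0}^{\psi'}=u_{f_0}^\psi$, and $F_{\psi'}(f_i)=F_\psi(f_i)$ for all $i$.

Sensor maps are continuous by (2.6), so $\psi'\sim\psi$. Theorem 3.11 gives a gauge $w$, and $w=u_{f_0}^\psi-u_{f_0}^{\psi'}=0$. Thus $\psi'=\psi$, a contradiction. ∎

The family $\mathcal K$ may consist of networks of a fixed architecture, as in Section 2.2, that satisfy (2.3) and have weights in a compact set. It may also be infinite-dimensional. If measurement noise and discretization change each residual by at most $\eta$, then $\sqrt{\mathcal L_n}$ changes by at most $\sqrt2\,\eta$. The corollary thus applies to the computed loss when $\eta$ is small enough.

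### 4.2 Sources with a known activation

For structured sources the gauge disappears wherever the nonlinearity is present.

**Corollary 4.2.** *Let $\omega$ be $\tanh$, softplus or ReLU. Among admissible sources of the form*

$$\psi(x,z)=q(x)z+k(x)\,\omega(z)+s(x),$$

*with $q,k$ smooth, $s$ continuous and $k\not\equiv0$, the sensor map determines $q$ and $k$ on $\overline\Omega$, and $s$ on the support of $k$.*

*Proof.* By Theorem 3.11, two such sources with the same sensor map satisfy (2.5). Differentiating twice in $z$ gives

$$k_2(x)\,\omega''=k_1(x)\,\omega''(\cdot+w(x)).$$

Here $\omega''$ is a nonzero finite measure. Comparing total variations gives $|k_1|=|k_2|$. Where $k_1\ne0$, the finite measure $|\omega''|$ is invariant under translation by $w(x)$, so $w(x)=0$. Hence $k_1=k_2$ everywhere, and then $q_1=q_2$ by (2.5). On the open set $\{k_1\ne0\}$ we also have $\Delta w=0$. So $s_1=s_2$ there and, by continuity, on its closure. ∎

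In particular, one sensor determines an arbitrary continuous $s$ in $\Delta u=\tanh u+s(x)$. For the Poisson equation $\Delta u=s(x)$, the same experiments reveal only the number $\int_\Omega g_0s\,dx$.

## 5. Conclusions and Discussion

For admissible sources on a domain diffeomorphic to a ball, we have characterized when one sensor suffices. With arbitrary boundary data, it determines the source up to gauge exactly when the source is not affine. Adding the single solution observed in [3] removes the gauge. The mechanism is that boundary data can switch the nonlinearity on and off on arbitrary sets, so that each point where the equation is nonlinear acts as a further sensor.

The result has several limitations. For $d\ge3$, outside the cases of Remark 3.12, it depends on the preprint [14]. The proof uses boundary data of unbounded amplitude. Apart from the two-sided estimate (3.1) it is qualitative, and it bounds neither the amplitude nor the number of experiments needed for a given accuracy. Corollary 4.1 certifies a model with small loss but does not show that an optimizer finds one. Finally, superlinear sources, such as the Liouville–Bratu–Gelfand example in [3], are not admissible. Whether the dichotomy holds for all such sources, or with small boundary data only, is left open.
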